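# On the Optimal Shape of Max Pooling Windows for Shift Invariance in the Narrow-Band Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much shift invariance can be gained by reshaping the window of a max pooling layer. The layer follows a Gabor-like convolution with stride $m$ and bandwidth $\kappa$, and we assume that $\varepsilon:=m\kappa$ is small. We measure the root mean square relative change of the output under a random sub-pixel shift, for inputs with uniformly distributed phase. For the complex modulus, this error is at most $\kappa$.

We prove that unweighted max pooling never reaches this order. A wave packet with a fixed profile forces an error of order at least $\varepsilon\sqrt{\log(1/\varepsilon)}$, for every finite window and every filter frequency away from the origin and the Nyquist boundary. On average over the frequency, a disc attains this order for every input envelope chosen independently of the frequency, whereas no rectangle beats $\varepsilon^{4/5}$. Tapering the disc with smooth weights removes the logarithm. If the envelope may be tuned to the frequency and the window, no unweighted window beats $\varepsilon^{4/5}$.

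## 1 Introduction

The first layer of a trained convolutional neural network (CNN) contains many oriented band-pass filters. Subsampling their oscillating responses makes the network sensitive to small translations. Complex-valued architectures remove the oscillation with a modulus, while standard architectures rely on max pooling. This paper measures the gap that remains between the two operators when the pooling window is chosen in the best possible way.

### 1.1 Motivations and Main Contributions

Leterme et al. (2022) studied a filter with frequency $\theta$, bandwidth $\kappa$ and stride $m$, followed by max pooling over a square grid of half-size $q$. Write $\varepsilon:=m\kappa$. For $\varepsilon\le\pi$, and under three hypotheses on the input, their Theorem 3 bounds the expected relative effect of a shift $u$ by

$$2q\varepsilon+2\gamma_q(m\theta)+\kappa\|u\|_1/2. \tag{1}$$

Here $\gamma_q$ measures the gaps between the phases sampled by the grid. For the complex modulus, only the last term is needed.

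They observe that the choice of $q$ is a compromise. At the most favorable frequencies, $\gamma_q$ has order $q^{-4}$, and the smallest value of (1) has order $\varepsilon^{4/5}$. However, $\gamma_q$ has order one on a fraction of order $q^{-2}$ of the frequencies. The root mean square of (1) over all frequencies therefore has order at least $\varepsilon^{1/2}$.

Both rates are far from that of the modulus. The loss could come from the analysis, from the square grid, or from max pooling itself. We separate these causes by allowing the window to be any finite subset of $\mathbb Z^2$. The following table gives the resulting orders for small $\varepsilon$. The error is averaged quadratically over phase, shift and frequency, and then maximized over the input envelope (Section 2.2).

| Pooling operator | Order of the error | Statement |
|---|---|---|
| Best rectangle | exactly $\varepsilon^{4/5}$ | Theorem 2, Proposition 2 |
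| Best unweighted window, attained by a disc | exactly $\varepsilon\sqrt{\log(1/\varepsilon)}$ | Theorems 1 and 2 |
| Disc with tapered weights | at most $\varepsilon$ | Theorem 2 |
| Complex modulus | at most $\kappa$ | Leterme et al. (2022) |

The main result is the lower bound in the second row. It requires no convexity, connectedness or size condition on the window. It also holds at each admissible frequency separately, with a constant proportional to $\|\theta\|_\infty$. Hence it cannot be avoided by designing the window and the frequency together.

### 1.2 Related Work

#### 1.2.1 Invariance Studies for Max Pooling

Azulay and Weiss (2019) and Zhang (2019) traced the shift instability of CNNs to aliasing. Mouton et al. (2021) measured the effect of the size of a square window experimentally. Chaman and Dokmanić (2021) obtained invariance to integer shifts by adapting the sampling grid to the input.

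The comparison between max pooling and a modulus was sketched by Waldspurger (2015) in a continuous setting. Leterme et al. (2022) made it quantitative on a discrete grid, and Leterme et al. (2024) applied it to network design. The former paper is the closest to ours. We take from it the filter model, the normalization and the assumption of a uniform phase.

More recently, King et al. (2026) proved upper bounds on the sensitivity of max-pooled continuous wavelet coefficients to affine perturbations. We know of no earlier lower bound in terms of the bandwidth that covers windows of arbitrary shape.

#### 1.2.2 Lattice Points in Convex Bodies

The advantage of smooth shapes has a precedent in the randomized integer convex hull of Bárány and Matoušek (2005). Ngoc and Reitzner (2020) showed that its error in mean width has the smallest order for smooth bodies and the largest for polytopes. Our upper bounds follow their scheme of estimating the probability that a cap misses a lattice, with the phase as an extra coordinate.

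Our lower bound needs a different argument, because it concerns the fluctuations of a maximum over an arbitrary set. It uses three classical tools: Minkowski's convex body theorem (Cassels, 1959), the superquantile (Rockafellar and Uryasev, 2000), and the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate (Caffarelli and Cabré, 1995).

### 1.3 Paper Outline

A *window* is a nonempty finite set $P\subset\mathbb Z^2$, whose elements are called *taps*, with weights $w_p\in[0,1]$. It is *flat* if all weights equal $1$, as in ordinary max pooling. Given the complex response $F$ of a filter, we set, for $n\in\mathbb Z^2$,

$$U^{\max}_PF[n]:=\max_{p\in P}\,w_p\operatorname{Re}F\bigl(m(2n+p)\bigr),\qquad U^{\mathrm{mod}}F[n]:=|F(2mn)|. \tag{2}$$

With the flat window $\{-q,\dots,q\}^2$, these are the $\mathbb R$Max and $\mathbb C$Mod operators of Leterme et al. (2022).

Section 2 relates shift instability to phase fluctuations. Section 3 proves the lower bound, and Section 4 shows that a disc attains it. Section 5 treats rectangles and adversarial envelopes. The central estimate is proved in the main text, and the other proofs are in the appendix.

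## 2 From Shifts to Phase Fluctuations

### 2.1 Notations

The Euclidean norm is denoted by $|\cdot|$, and $e^\perp$ is the rotation of a unit vector $e$ by $\pi/2$. We write $\mu$ for the uniform probability measure on $\mathbb T:=\mathbb R/2\pi\mathbb Z$, and also on the circle of unit vectors. The closed arc with center $\psi$ and half-length $r$ is $\operatorname{arc}(\psi,r)$. We set $s_+:=\max(s,0)$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. **Throughout, $m\ge1$ is an integer and $\varepsilon=m\kappa\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant.**

### 2.2 Probabilistic Framework

An *envelope* is a nonzero complex function $G\in L^2(\mathbb R^2)$ whose Fourier transform is supported in $[-\frac12,\frac12]^2$. We consider the responses

$$F(x):=G(\kappa x)\,\mathrm e^{i(\phi-\theta\cdot x)},\qquad \mathcal T_uF(x):=F(x-u). \tag{3}$$

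By Shannon's sampling theorem,

$$\|U^{\mathrm{mod}}F\|_2^2=\sum_{n\in\mathbb Z^2}|G(2\varepsilon n)|^2=\frac{\|G\|_{L^2}^2}{4\varepsilon^2}. \tag{4}$$

To exclude low-pass filters and bands that cross the Nyquist boundary, we restrict $\theta$ to the set of *admissible frequencies*

$$\Theta:=\{\theta\in\mathbb R^2:\ \varepsilon^{1/10}\le\|\theta\|_\infty\le\pi-\kappa\}.$$

**Definition 1.** Let $G$ be a possibly random envelope, let $\phi$ be uniform on $\mathbb T$, and let $u$ be uniform on $[0,1]^2$, all three being independent. The *instability* $\mathcal E$ is defined by

$$\mathcal E(P,\theta,G)^2:=\mathbb E\,\frac{\|U_P^{\max}\mathcal T_uF-U_P^{\max}F\|_2^2}{\|U^{\mathrm{mod}}F\|_2^2}.$$

We denote by $\overline{\mathcal E}(P,G)$ its root mean square over $\theta$ uniform in $\Theta$.

**Remark 1.** Expression (3) describes the responses of real images to Gabor-like filters. If $\mathrm W$ has its spectrum in $\theta+[-\kappa/2,\kappa/2]^2$, then its cross-correlation with a real image $\mathrm X\in\ell^2(\mathbb Z^2)$ is zero or has the form (3). Shifting $\mathrm X$ by sinc interpolation turns $F$ into $\mathcal T_uF$. Conversely, for $\theta\in\Theta$, any $F$ as in (3) is the response of $\mathrm X=2\operatorname{Re}F|_{\mathbb Z^2}$ to the ideal band-pass filter.

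**Remark 2.** The phase of $F$ is uniform and independent of its modulus, as in Hypotheses 2 and 3 of Leterme et al. (2022). Their Hypothesis 1 is not assumed. They bound the mean of the relative error at a fixed shift, whereas Definition 1 takes its quadratic mean and also averages over the shift.

### 2.3 Intuition

This subsection is informal and is not used in the proofs. Where the envelope has a nonzero slope, the maximum tends to be reached near the uphill side of the window. Consider the taps whose amplitude is within $t$ of the largest one. A corner contains about $t^2/\varepsilon^2$ of them. For a disc of radius $1/\varepsilon$, they form a cap with about $t^{3/2}/\varepsilon^2$ taps.

A tap is close enough to a crest of the wave with probability about $\sqrt t$. The typical loss is therefore $t\approx\varepsilon^{4/5}$ at a corner, and $t\approx\varepsilon$ for the disc.

The logarithm has an arithmetic origin. For some slope directions, the phases in the cap cluster around a few equally spaced values, and the loss is larger. Whatever the frequency, a loss of size $t\in[\varepsilon,\varepsilon^{4/5}]$ occurs for a fraction of order at least $\varepsilon^2/t^2$ of the directions. Each dyadic value of $t$ then contributes $\varepsilon^2$ to the squared error.

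### 2.4 Reduction for Wave Packets

All our lower bounds use the radial profile

$$f(y):=\left(\frac{\sin(|y|/4)}{|y|/4}\right)^2.$$

**Lemma 1.** *The function $f$ belongs to $L^2(\mathbb R^2)$, has its spectrum in the disc of radius $1/2$, and is $\frac12$-Lipschitz. Moreover, there is a radial $C^2$ function $g$ with $g(0)=0$ and*

$$-\tfrac1{12}I\preceq\nabla^2g\preceq-\tfrac1{24}I, \tag{5}$$

*such that $f=\mathrm e^g$ for $|y|\le2\pi$, while $f<1/2$ and $\mathrm e^g<1/2$ elsewhere.*

Let $A$ be an invertible $2\times2$ matrix of operator norm at most $1$, and let $\tau$ be uniform on $[0,2\varepsilon]^2$. We call the random envelope

$$G_A(x):=f\bigl(A(x+\tau)\bigr)$$

a *wave packet*. The round packet $G_I$ depends neither on the window nor on the frequency.

Given a finite family $(z_p,\psi_p)_{p\in P}$ in $\mathbb R^2\times\mathbb T$, we define

$$Y(x,\phi):=\max_{p\in P}f(x+z_p)\cos(\phi-\psi_p),\qquad \sigma(x)^2:=\operatorname{Var}_\phi Y(x,\phi). \tag{6}$$

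The next lemma bounds the instability from below in terms of $\sigma$.

**Lemma 2.** *Let $P$ be flat and $\theta\in\Theta$. With $z_p=\varepsilon Ap$ and $\psi_p=m\theta\cdot p$,*

$$\mathcal E(P,\theta,G_A)^2\ge c\,\|\theta\|_\infty^2\int_{20\varepsilon^{9/10}}^\infty s\,\operatorname{area}\{\sigma\ge s\}\,\mathrm ds.$$

*Proof.* Lemmas 1 and 2 are proved in Appendices A.1 and A.2. ∎

## 3 A Lower Bound for All Flat Windows

In this section, the family $(z_p,\psi_p)$ is arbitrary unless stated otherwise. The points $z_p$ need not be distinct.

### 3.1 Arcs on the Unit Circle

We pass to logarithms by setting

$$b_p(x):=g(x+z_p),\qquad Z(x,\phi):=\max_p\bigl[b_p(x)+\log\bigl(\cos(\phi-\psi_p)\bigr)_+\bigr],$$

with $\log0=-\infty$. Lemma 1 gives

$$\log\max(Y,1/2)=\max(Z,-\log2). \tag{7}$$

The superlevel sets of $Z$ are unions of arcs:

$$\{\phi:Z(x,\phi)\ge s\}=\bigcup_{p:\ b_p(x)\ge s}\operatorname{arc}\bigl(\psi_p,\,r(b_p(x)-s)\bigr),\qquad r(t):=\arccos \mathrm e^{-t}. \tag{8}$$

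The function $r$ is concave, since it is the inverse of $-\log\cos$ on $[0,\pi/2)$. It satisfies

$$r(2t)\le2r(t),\qquad r(t)\le\sqrt{2t},\qquad r(t)\ge\sqrt t\ \text{ if }t\le1. \tag{9}$$

We will use the following elementary fact twice, once for directions and once for phases.

**Lemma 3.** *If each arc of a finite family is dilated about its center by a factor $\lambda\ge1$, then the measure of the union is multiplied by at most $\lambda$.*

*Proof.* See Appendix A.3. ∎

### 3.2 Resonant Directions

**Definition 2.** Let $K\ge1$. A unit vector $e$ is *$K$-resonant* if there are an integer $1\le k\le K$ and a vector $\zeta\in\mathbb R^2$ such that

$$k\psi_p\equiv\zeta\cdot z_p\pmod{2\pi}\ \text{ for all }p,\qquad|\zeta|\le K^2,\qquad|\zeta\cdot e^\perp|\le K.$$

These directions form a closed set, denoted by $\mathcal R_K$.

When the taps lie on a lattice, no frequency can avoid resonances.

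**Lemma 4.** *Let $P\subset\mathbb Z^2$, $z_p=\varepsilon p$ and $\psi_p=m\theta\cdot p$, where $\theta\in\mathbb R^2$ is arbitrary. If $3\varepsilon^{-2/5}\le K\le\varepsilon^{-1/2}$, then*

$$\mu(\mathcal R_K)\ge\frac{\varepsilon^2K^4}{40\pi}.$$

*Proof.* See Appendix A.4. ∎

### 3.3 Contact Points

An arbitrary window has no well-defined cap. Its outermost taps may achieve the maximum for very few phases, and the other relevant taps may be scattered. We therefore work with the average of $Z$ over the best tenth of the phases:

$$\nu(x):=\sup_{\mu(E)=1/10}\ 10\int_EZ(x,\phi)\,\mathrm d\mu(\phi). \tag{10}$$

The next lemma selects positions where a plane touches $\nu$ from above.

**Lemma 5.** *For each $a\in\mathbb R^2$ with $|a|\le1/100$, there is a point $x_a$ such that $\nu(x_a)\ge-0.08$ and*

$$\nu(x_a+v)\le\nu(x_a)+a\cdot v\qquad\text{for all }v\in\mathbb R^2. \tag{11}$$

*Moreover, $|a-a'|\le|x_a-x_{a'}|$ for any two such slopes.*

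*Proof.* See Appendix A.5. ∎

### 3.4 Unavoidable Fluctuations

The central estimate turns resonant directions into positions where the output fluctuates. Its constants do not depend on the number or the layout of the taps.

**Proposition 1.** *There are absolute constants $c,c_1\in(0,1)$ such that, for every finite family $(z_p,\psi_p)$ and every $K\ge1$,*

$$\operatorname{area}\{\sigma\ge c_1K^{-2}\}\ge c\,\mu(\mathcal R_K).$$

*Proof.* Set $t:=c_0K^{-2}$, where the absolute constant $c_0\le1/10$ is chosen below. Consider the set of slopes

$$\mathcal A:=\{a:\ 1/200\le|a|\le1/100,\ a/|a|\in\mathcal R_K\}.$$

We claim that $\sigma(x_a)\ge t/20$ for every $a\in\mathcal A$. By Lemma 5, the map $x_a\mapsto a$ is well defined and $1$-Lipschitz, so it does not increase outer area. The claim thus gives

$$\operatorname{area}\{\sigma\ge t/20\}\ge\operatorname{area}\mathcal A=c\,\mu(\mathcal R_K),$$

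which is the result with $c_1=c_0/20$.

Fix $a\in\mathcal A$. Write $x=x_a$, $e=a/|a|$, $\nu_0=\nu(x)$ and $b_p=b_p(x)$. Suppose that $\sigma(x)<t/20$.

By (7), the function $\widetilde Z:=\max(Z(x,\cdot),-\log2)$ is a $2$-Lipschitz function of $Y(x,\cdot)$. Its standard deviation is therefore below $t/10$. Some tap satisfies $b_p\ge\nu_0\ge-0.08$. Since $\log\cos(\pi/10)>-0.06$, we have $Z(x,\cdot)>-\log2$ on an arc of measure $1/10$. Replacing $Z$ by $\widetilde Z$ in (10) thus leaves $\nu_0$ unchanged, and the Cauchy–Schwarz inequality gives

$$|\nu_0-\mathbb E\widetilde Z|\le\sqrt{10}\cdot t/10<t/2.$$

By Chebyshev's inequality, $\mu\{|\widetilde Z-\nu_0|\ge t\}\le1/25$. As $\nu_0-t>-\log2$, it follows that

$$\mu\{Z(x,\cdot)\ge\nu_0+t\}\le\tfrac1{10},\qquad\mu\{Z(x,\cdot)\ge\nu_0-t\}\ge\tfrac9{10}. \tag{12}$$

The second set is the union of the arcs $I_p:=\operatorname{arc}(\psi_p,r(b_p-\nu_0+t))$ over the taps with $b_p\ge\nu_0-t$. We divide these taps into three classes.

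*High taps: $b_p\ge\nu_0+3t$.* For these taps, $b_p-\nu_0+t\le2(b_p-\nu_0-t)$. By (9), $I_p$ is at most twice as long as the concentric arc at level $\nu_0+t$. Lemma 3 and the first inequality in (12) show that these arcs cover a measure of at most $2/10$.

*Displaced taps: $\|\nabla g(x+z_p)-a\|_\infty\ge2\sqrt t$.* Each of them satisfies

$$\bigl(\nabla g(x+z_p)-a\bigr)\cdot v\ge2t$$

for one of the four vectors $v=(\pm\sqrt t,0),(0,\pm\sqrt t)$. For this $v$, (5) gives $b_p(x+v)\ge b_p+a\cdot v+2t-t/24$. Hence

$$Z(x+v,\phi)\ge\nu_0+a\cdot v+\tfrac{23}{24}t\qquad\text{for all }\phi\in I_p.$$

If the arcs associated with a single $v$ covered a measure of at least $1/10$, then (10) would contradict (11). The displaced taps therefore cover a measure of at most $4/10$.

*Remaining taps.* They satisfy $\nu_0-t\le b_p<\nu_0+3t$ and $|\nabla g(x+z_p)-a|\le3\sqrt t$. If the class is nonempty, fix a member $p'$. For any member $p$, set $d:=z_p-z_{p'}$. Strong concavity and Taylor's formula give, by (5),

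$$|d|\le24\,|\nabla g(x+z_p)-\nabla g(x+z_{p'})|\le144\sqrt t,$$

$$|a\cdot d|\le|b_p-b_{p'}|+3\sqrt t\,|d|+|d|^2/24\le1300\,t.$$

Since $|a|\ge1/200$, we get $|e\cdot d|\le Ct$. Let $(k,\zeta)$ be given by Definition 2 for the direction $e$. Then

$$|\zeta\cdot d|\le K^2|e\cdot d|+K|d|\le C\sqrt{c_0}.$$

For $\phi\in I_p$, the point $k\phi\in\mathbb T$ lies within $K\sqrt{8t}=\sqrt{8c_0}$ of $k\psi_p\equiv k\psi_{p'}+\zeta\cdot d$. Thus $k\phi\in\operatorname{arc}(k\psi_{p'},C\sqrt{c_0})$, an arc that does not depend on $p$. Multiplication by $k$ preserves $\mu$. The remaining taps therefore cover a measure of at most $C\sqrt{c_0}$, which is below $1/10$ for a suitable $c_0$.

Together, the three classes cover a measure of at most $7/10$. This contradicts (12) and proves the claim. ∎

Combining Proposition 1 with Lemma 4 at all available scales gives the main result.

**Theorem 1 (Lower bound for every flat window).** *For every flat window $P$ and every $\theta\in\Theta$, the round wave packet satisfies*

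$$\mathcal E(P,\theta,G_I)\ge c\,\|\theta\|_\infty\,\varepsilon\sqrt{\log(1/\varepsilon)}.$$

*Proof.* See Appendix A.6. ∎

Since $\mathcal E$ is a quadratic mean, some fixed image and some shift in $[0,1]^2$ produce an error at least this large. For the modulus, the error under any such shift is at most $\kappa\le\varepsilon$ (Leterme et al., 2022, Theorem 1). At a fixed frequency, the gap between the two operators thus grows without bound as the band narrows, however the window is adjusted.

## 4 Shift Invariance of Round Windows

We now compare three windows of the form $P=\{p\in\mathbb Z^2:\varepsilon p\in\Omega\}$, with weights $w_p=w(\varepsilon p)$. Each comes with an exponent $\beta$ and a rate $\Delta(\varepsilon)$.

| Window | $\Omega$ | $w(z)$ | $\beta$ | $\Delta(\varepsilon)$ |
|---|---|---|---|---|
| Square | $[-1,1]^2$ | $1$ | $2$ | $\varepsilon^{4/5}$ |
| Disc | closed unit disc | $1$ | $3/2$ | $\varepsilon\sqrt{\log(1/\varepsilon)}$ |
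| Tapered disc | closed unit disc | $1-\lvert z\rvert^2$ | $1$ | $\varepsilon$ |

These windows have a half-width of $1/\kappa$ input pixels. This is the spatial scale of the filter itself.

The first lemma controls an envelope locally. The second counts the taps whose amplitude is nearly maximal.

**Lemma 6.** *For every envelope $G$, there is a positive sequence $(B_n)_{n\in\mathbb Z^2}$ with $\|B\|_2\le \mathrm e^4\|G\|_{L^2}/(2\varepsilon)$, such that $G$ and its partial derivatives of orders one and two are bounded by $B_n$ on $2\varepsilon n+[-2,2]^2$.*

**Lemma 7.** *Consider one of the three windows. For $n\in\mathbb Z^2$ and $u\in[0,1]^2$, set*

$$H(z):=w(z)\,G(2\varepsilon n-\kappa u+z),\qquad M_{n,u}:=\max_\Omega|H|.$$

*If $8\varepsilon\le t\le1/4$, then at least $t^\beta/(16\varepsilon^2)$ taps satisfy $|H(\varepsilon p)|\ge M_{n,u}-CB_nt$.*

*Proof.* Lemmas 6 and 7 are proved in Appendices A.7 and A.8. ∎

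When the frequency is random, the phases of distinct taps are pairwise independent. This turns the count into a stability bound.

**Theorem 2 (Upper bounds).** *For each of the three windows, and every envelope $G$ that is deterministic or independent of $(\theta,\phi,u)$,*

$$\overline{\mathcal E}(P,G)\le C\,\Delta(\varepsilon).$$

*Proof.* See Appendix A.9. ∎

The proof also identifies the output. In the same averaged sense, and with the same accuracy, it approximates $(M_{n,0})_n$, the maximum of the weighted modulus over the continuous window.

Averaging Theorem 1 over $\Theta$ and applying Theorem 2 gives the optimal order.

**Corollary 1 (Optimality of the disc).** *With the supremum taken over deterministic or random envelopes that do not depend on $\theta$,*

$$c\,\varepsilon\sqrt{\log(1/\varepsilon)}\ \le\ \inf_{P\ \mathrm{flat}}\ \sup_G\ \overline{\mathcal E}(P,G)\ \le\ C\,\varepsilon\sqrt{\log(1/\varepsilon)}.$$

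*The disc of radius $1/\varepsilon$ achieves the upper bound.*

This order also describes typical individual frequencies. By Markov's inequality, for a given envelope, the disc satisfies $\mathcal E\le C\eta^{-1/2}\varepsilon\sqrt{\log(1/\varepsilon)}$ outside a fraction $\eta$ of $\Theta$. The tapered disc shows that Theorem 1 cannot be extended to weighted windows.

## 5 Corners and Adversarial Envelopes

We finally describe two situations in which the exponent $4/5$ cannot be exceeded. The first shows that the gain in Corollary 1 cannot be obtained by resizing the usual grid.

**Proposition 2 (Rectangular windows).** *Let $P$ be a flat window that is a product of two integer intervals, of any lengths. For every $\theta\in\Theta$,*

$$\mathcal E(P,\theta,G_I)\ge c\,\|\theta\|_\infty\,\varepsilon^{4/5}.$$

*Proof.* See Appendix A.10. ∎

The second shows that the bound for the flat disc requires an envelope that is not tuned to the frequency. An elongated packet can keep its slope aligned with a single resonance.

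**Proposition 3 (Envelopes tuned to the frequency).** *For every flat window $P$ and every $\theta\in\Theta$, there is a wave packet $G_A$, with $A$ depending on $P$, $\theta$, $m$ and $\kappa$, such that*

$$\mathcal E(P,\theta,G_A)\ge c\,\|\theta\|_\infty\,\varepsilon^{4/5}.$$

*Proof.* See Appendix A.11. ∎

Consequently, for bounds on $\mathcal E$ that hold for all envelopes at a given frequency, no flat window improves on the best exponent in (1).

## 6 Conclusion

For narrow bands and on average over the frequency, the gap between max pooling and the complex modulus has two parts. The polynomial part comes from the corners of the window, and a disc removes it. The remaining factor $\sqrt{\log(1/\varepsilon)}$ affects every flat window, and a taper removes it.

These results are asymptotic and concern sub-pixel shifts. We have not optimized the constants or run experiments, and we make no claim about $3\times3$ windows at the bandwidths of trained networks. We leave open whether the logarithm is necessary for integer shifts, and how few taps suffice to reach the optimal order.

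## A Appendix – Proofs

### A.1 Proof of Lemma 1

Let $V,V'$ be the planar projections of two independent uniform points on the unit sphere of $\mathbb R^3$. Since $\mathbb E\,\mathrm e^{iy\cdot V}=\sin|y|/|y|$, we have

$$f(y)=\mathbb E\,\mathrm e^{iy\cdot(V+V')/4},\qquad|V+V'|/4\le1/2.$$

This gives the spectral support and the Lipschitz constant. The bound $f(y)\le\min(1,16/|y|^2)$ shows that $f\in L^2$, and that $f\le4/\pi^2<1/2$ for $|y|\ge2\pi$.

For $|y|\le2\pi$, write $f(y)=\mathrm e^{-h(|y|)}$. Then $h$ extends to a smooth even function near the origin, $h(0)=h'(0)=0$, and

$$h''(4s)=\frac18\left(\frac1{\sin^2s}-\frac1{s^2}\right).$$

On $[0,\pi/2]$, the bracket increases from $1/3$ to $1-4/\pi^2<2/3$. Extend $h$ beyond $2\pi$ by its second-order Taylor polynomial at $2\pi$. Then $1/24\le h''\le1/12$ everywhere.

Set $g(y):=-h(|y|)$. Its Hessian has eigenvalues $-h''(|y|)$ and $-h'(|y|)/|y|$, which proves (5). Since $h$ increases, $\mathrm e^g\le4/\pi^2$ for $|y|\ge2\pi$. ∎

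### A.2 Proof of Lemma 2

Define $S_uY(x,\phi):=Y(x-\kappa Au,\ \phi+\theta\cdot u)$. The maps $S_u$ form a group of isometries of $L^2(\mathbb R^2\times\mathbb T)$. By (2) and (3),

$$U_P^{\max}\mathcal T_uF[n]=S_uY\bigl(A(2\varepsilon n+\tau),\ \phi-2m\theta\cdot n\bigr).$$

Averaging over $\phi$ removes the offset $2m\theta\cdot n$. Summing over $n$ and averaging over $\tau$ gives an integral over $\mathbb R^2$, divided by $4\varepsilon^2|\det A|$. By (4), the denominator in Definition 1 equals $\|f\|_{L^2}^2/(4\varepsilon^2|\det A|)$. Therefore, for every positive integer $N$,

$$\|f\|_{L^2}^2\,\mathcal E^2=\mathbb E_u\|S_uY-Y\|^2\ge N^{-2}\,\mathbb E_u\|S_{Nu}Y-Y\|^2, \tag{13}$$

where the last step is the triangle inequality.

Choose $N:=\lceil2\pi/\|\theta\|_\infty\rceil\le10/\|\theta\|_\infty$. One of the independent variables $N\theta_1u_1$ and $N\theta_2u_2$ is uniform on an interval of length at least $2\pi$. Hence $N\theta\cdot u$, taken modulo $2\pi$, has density at least $1/2$ with respect to $\mu$. It follows that

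$$\mathbb E_{\phi,u}\,|Y(x,\phi+N\theta\cdot u)-Y(x,\phi)|^2\ge\tfrac12\cdot2\sigma(x)^2=\sigma(x)^2.$$

By Lemma 1, moving $x$ by $N\kappa Au$ changes $Y$ by at most $N\kappa\le s_0:=10\varepsilon^{9/10}$. Consequently,

$$\mathbb E_u\|S_{Nu}Y-Y\|^2\ge\int_{\mathbb R^2}(\sigma-s_0)_+^2\,\mathrm dx=\int_{s_0}^\infty2(s-s_0)\operatorname{area}\{\sigma\ge s\}\,\mathrm ds.$$

Since $2(s-s_0)\ge s$ for $s\ge2s_0$, the result follows from (13). ∎

### A.3 Proof of Lemma 3

We may assume that the union is not the whole circle. Its connected components are then disjoint arcs. Identify one of them with $[-R,R]$. An arc $[s-r,s+r]$ inside it satisfies $|s|+r\le R$, and therefore $|s|+\lambda r\le\lambda R$. Each dilated arc is thus contained in the dilation of its component. Summing over the components gives the result. ∎

### A.4 Proof of Lemma 4

Minkowski's theorem states that a compact convex subset of $\mathbb R^3$, symmetric about the origin, contains a nonzero point of a lattice if its volume is at least eight times the covolume of that lattice. We apply it to

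$$\Gamma:=\bigl\{(k,\zeta):\ \zeta=(km\theta-2\pi l)/\varepsilon,\ k\in\mathbb Z,\ l\in\mathbb Z^2\bigr\},$$

which has covolume $4\pi^2/\varepsilon^2$. Every point of $\Gamma$ satisfies $k\psi_p\equiv\zeta\cdot z_p$ for all $p$.

Set $L:=80/(\varepsilon^2K^3)$. The assumptions on $K$ give $K\le L\le K^2/2$. For any unit vector $e$, the box

$$|k|\le K,\qquad|\zeta\cdot e|\le K^2/2,\qquad|\zeta\cdot e^\perp|\le L$$

has volume $320/\varepsilon^2>32\pi^2/\varepsilon^2$. It therefore contains a nonzero $(k,\zeta)\in\Gamma$, and this point satisfies $|\zeta|\le K^2$. We have $k\ne0$, since otherwise $|\zeta|\ge2\pi/\varepsilon>K^2$. After a change of sign, the point belongs to the finite set

$$\Gamma_K:=\{(k,\zeta)\in\Gamma:\ 1\le k\le K,\ |\zeta|\le K^2\}.$$

If some point of $\Gamma_K$ has $|\zeta|\le K$, then every direction is resonant and we are done.

Otherwise, recall that $2s/\pi\le\sin s\le s$ on $[0,\pi/2]$. By the first inequality, the arcs centered at $\pm\zeta/|\zeta|$ with half-length $\pi L/(2|\zeta|)$ cover the circle as $(k,\zeta)$ ranges over $\Gamma_K$. By the second, the concentric arcs with half-length $K/|\zeta|$ are contained in $\mathcal R_K$. Lemma 3, with $\lambda=\pi L/(2K)$, gives

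$$\mu(\mathcal R_K)\ge\frac{2K}{\pi L}=\frac{\varepsilon^2K^4}{40\pi}.\qquad∎$$

### A.5 Proof of Lemma 5

Let $b:=\max_pb_p$. Taking $E=\operatorname{arc}(\psi_p,\pi/10)$ in (10), for a tap that achieves $b(x)$, gives

$$b(x)-0.06\le\nu(x)\le b(x). \tag{14}$$

By (5), each function $b_p(x)+|x|^2/24$ is convex. Maxima, averages and suprema preserve convexity. A set $E$ for which the integral in (10) equals $-\infty$ at one point has this property at every point, and can be discarded. Hence $\nu(x)+|x|^2/24$ is finite and convex, and $\nu$ is continuous.

By (5) and (14), $\nu$ tends to $-\infty$ quadratically. Thus $\nu(x)-a\cdot x$ has a maximizer $x_a$, which satisfies (11).

Let $p$ achieve $b(x_a)$, and set $y:=x_a+z_p$. Since $b(-z_p)=0$, inequalities (5), (14) and (11) give

$$-|y|^2/48\ge g(y)\ge\nu(x_a)\ge\nu(-z_p)+a\cdot y\ge-0.06-|y|/100.$$

This forces $|y|\le2$, and hence $\nu(x_a)\ge-0.08$.

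Finally, convexity provides a vector $\tilde a$ such that, for all $v$,

$$\nu(x_a+v)\ge\nu(x_a)+\tilde a\cdot v-|v|^2/24. \tag{15}$$

Comparing with (11) for small $v$ shows that $\tilde a=a$. Set $d:=x_{a'}-x_a$. We apply (15) at $x_{a'}$, then (11) and (15) at $x_a$:

$$\nu(x_{a'})+a'\cdot v-\frac{|v|^2}{24}\le\nu(x_{a'}+v)\le\nu(x_a)+a\cdot(d+v)\le\nu(x_{a'})+\frac{|d|^2}{24}+a\cdot v.$$

Choosing $v=12(a'-a)$ yields $|a'-a|\le|d|/12$. ∎

### A.6 Proof of Theorem 1

Take $z_p=\varepsilon p$ and $\psi_p=m\theta\cdot p$. Let $20\varepsilon^{9/10}\le s\le c_1\varepsilon^{4/5}/9$. Then $K:=\sqrt{c_1/s}$ lies in the range of Lemma 4. Together with Proposition 1, that lemma gives

$$\operatorname{area}\{\sigma\ge s\}\ge c\,\varepsilon^2/s^2.$$

By Lemma 2,

$$\mathcal E(P,\theta,G_I)^2\ge c\,\|\theta\|_\infty^2\,\varepsilon^2\int_{20\varepsilon^{9/10}}^{c_1\varepsilon^{4/5}/9}\frac{\mathrm ds}s.$$

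The integral equals $\frac1{10}\log(1/\varepsilon)-\log(180/c_1)$. For $\varepsilon\le\varepsilon_0$, it is at least $\frac1{20}\log(1/\varepsilon)$. ∎

### A.7 Proof of Lemma 6

Using multi-index notation, set

$$B_n:=\sum_{\alpha\in\mathbb N^2}\frac{4^{|\alpha|}}{\alpha!}\,|\partial^\alpha G(2\varepsilon n)|.$$

Plancherel's formula gives $\|\partial^\alpha G\|_{L^2}\le2^{-|\alpha|}\|G\|_{L^2}$. We apply (4) to each derivative and use the triangle inequality:

$$\|B\|_2\le\sum_\alpha\frac{2^{|\alpha|}}{\alpha!}\,\frac{\|G\|_{L^2}}{2\varepsilon}=\mathrm e^4\,\frac{\|G\|_{L^2}}{2\varepsilon}.$$

The function $G$ extends to a nonzero entire function on $\mathbb C^2$, so $B_n>0$. Its Taylor series shows that $|G|\le B_n$ on the polydisc of radius $4$ centered at $2\varepsilon n$. Cauchy's estimates with radius $2$ give $|\partial^\alpha G|\le\alpha!\,2^{-|\alpha|}B_n$ on $2\varepsilon n+[-2,2]^2$. This is at most $B_n$ for $|\alpha|\le2$. ∎

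### A.8 Proof of Lemma 7

Let $z^*$ maximize $|H|$ on $\Omega$, and set $J:=\operatorname{Re}(\mathrm e^{-i\arg H(z^*)}H)$. Then $J\le|H|$, and $J$ reaches its maximum $M_{n,u}$ on $\Omega$ at $z^*$. By Lemma 6, its first and second derivatives are bounded by $CB_n$ on $\Omega$.

We find a rectangle $Q\subset\Omega$ on which $J\ge M_{n,u}-CB_nt$. For the two discs, we use orthonormal coordinates in which $z^*=(\rho,0)$, with $0\le\rho\le1$.

- *Square.* Take an axis-parallel square of side $t$ that contains $z^*$ and lies in $\Omega$. The bound on the first derivatives suffices.
- *Disc.* We have $\partial_2J(z^*)=0$, whether the maximum is interior or on the boundary. Take $Q=[\rho-t,\rho-t/2]\times[0,\sqrt t/2]$. It lies in $\Omega$ because $(1-t/2)^2+t/4\le1$. Taylor's formula gives the bound on $J$.
- *Tapered disc.* Since $H$ vanishes on the boundary, the maximum is interior and $\nabla J(z^*)=0$. Take $Q=[\rho-\sqrt t,\rho-\sqrt t/2]\times[0,\sqrt t/2]\subset\Omega$, and use Taylor's formula again.

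In each case, $Q$ has area at least $t^\beta/4$, and both sides have length at least $t/2\ge4\varepsilon$. Let $Q'$ be the concentric rectangle with halved sides. For every point of $Q'$, a nearest point of $\varepsilon\mathbb Z^2$ lies in $Q$. The lattice cells centered in $Q$ therefore cover $Q'$. Their number is at least $\operatorname{area}(Q')/\varepsilon^2\ge t^\beta/(16\varepsilon^2)$. ∎

### A.9 Proof of Theorem 2

We condition on $G$ and $u$. Formulas (2) and (3) make sense for all $\theta$, and $\Theta$ fills at least half of $[-\pi,\pi]^2$. At the cost of a constant factor, we may take $\theta$ uniform on this square.

Fix $n$, and use the notation of Lemma 7. Then

$$U_P^{\max}\mathcal T_uF[n]=\max_{p\in P}|H(\varepsilon p)|\cos\chi_p,\qquad\chi_p:=\phi+\theta\cdot u-m\theta\cdot(2n+p)+\arg H(\varepsilon p),$$

with $\arg0:=0$. Modulo $2\pi$, each $\chi_p$ is uniform and independent of $\theta$. For $p'\ne p$, the difference $\chi_{p'}-\chi_p$ is a function of $\theta$ alone. It is uniform because $m(p-p')$ is a nonzero integer vector. The phases $\chi_p$ are therefore pairwise independent.

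Define the normalized loss

$$D:=\bigl(M_{n,u}-U_P^{\max}\mathcal T_uF[n]\bigr)/B_n\in[0,2].$$

Let $8\varepsilon\le t\le1/4$. Among the taps given by Lemma 7, let $N_t$ count those with $\chi_p\in\operatorname{arc}(0,\sqrt t)$. Then

$$\mathbb EN_t\ge\frac{t^{\beta+1/2}}{16\pi\varepsilon^2},\qquad\operatorname{Var}N_t\le\mathbb EN_t.$$

If $N_t\ge1$, then $D\le C_2t$ for an absolute constant $C_2\ge8$, because $\cos\sqrt t\ge1-t/2$. Chebyshev's inequality gives

$$\mathbb P(D>C_2t)\le\mathbb P(N_t=0)\le16\pi\,\varepsilon^2\,t^{-\beta-1/2}.$$

Moreover, $D\le2\le C_2/4$. Integrating the tail, we obtain

$$\mathbb ED^2\le C\varepsilon^2+C\int_{8\varepsilon}^{1/4}t\,\min\bigl(1,\varepsilon^2t^{-\beta-1/2}\bigr)\,\mathrm dt.$$

For $\beta=2$, splitting at $t=\varepsilon^{4/5}$ bounds the integral by $C\varepsilon^{8/5}$. For $\beta=3/2$, it is at most $\varepsilon^2\log(1/\varepsilon)$. For $\beta=1$, it is at most $\varepsilon^2$. In all three cases, $\mathbb ED^2\le C\Delta(\varepsilon)^2$.

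The same estimate holds with $u=0$, and Lemma 6 gives $|M_{n,u}-M_{n,0}|\le2\kappa B_n$. Since $\kappa\le\Delta(\varepsilon)$,

$$\mathbb E\,\bigl|U_P^{\max}\mathcal T_uF[n]-U_P^{\max}F[n]\bigr|^2\le C\,\Delta(\varepsilon)^2B_n^2.$$

We sum over $n$, divide by (4) and apply Lemma 6. Averaging over $G$ and $u$ ends the proof. ∎

### A.10 Proof of Proposition 2

Take $z_p=\varepsilon p$ and $\psi_p=m\theta\cdot p$. Translating $P$ only translates $\sigma$, so we may assume that $P=\{0,\dots,q_1\}\times\{0,\dots,q_2\}$. By Lemma 2, it is enough to prove that $\sigma(x)\ge c\varepsilon^{4/5}$ for every $x\in[1,2]^2$.

Fix such an $x$, and write $b_p=b_p(x)$. Since $g$ is radial, (5) implies that both components of $\nabla g$ lie in $[-1/4,-1/24]$ on $[1,3]^2$. It also gives $b_0\ge-1/3$. By concavity and the mean value theorem, respectively,

$$b_0-b_p\ge\frac{\varepsilon\|p\|_\infty}{24}\ \text{ for all }p\in P,\qquad b_0-b_p\le\frac{\varepsilon\|p\|_\infty}2\ \text{ if }\varepsilon\|p\|_\infty\le1.$$

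Set $E(s):=\{\phi:Z(x,\phi)\ge b_0-s\}$ and $P(R):=\{p\in P:\|p\|_\infty\le R\}$. For $0<s\le1$, (8) and (9) give

$$E(s)\subset\bigcup_{p\in P(24s/\varepsilon)}\operatorname{arc}(\psi_p,\sqrt{2s}),\qquad E(s/2)\supset\bigcup_{p\in P(s/(2\varepsilon))}\operatorname{arc}(\psi_p,\sqrt s/2).$$

The first index set is covered by $48^2$ integer translates of the second. An arc of half-length $\sqrt{2s}$ is covered by three arcs of half-length $\sqrt s/2$. Since $\psi_p$ is linear in $p$, the set $E(s)$ is covered by $3\cdot48^2$ rotations of $E(s/2)$. Hence

$$\mu(E(s/2))\ge c\,\mu(E(s)),\qquad\mu(E(s))\le(1+24s/\varepsilon)^2\sqrt{2s}/\pi, \tag{16}$$

where the second inequality is a union bound.

The function $s\mapsto\mu(E(s))$ is continuous, vanishes at $0$, and is at least $1/10$ at $s=0.06$. Choose $s\le0.06$ with $\mu(E(s))=1/10$. Then (16) gives $\mu(E(s/2))\ge c$ and $s\ge c\varepsilon^{4/5}$.

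Since $b_0-s>-\log2$, identity (7) shows that $Y\ge \mathrm e^{b_0-s/2}$ on $E(s/2)$, and that $Y<\mathrm e^{b_0-s}$ outside $E(s)$. These two levels differ by at least $s/4$, and both sets have measure at least $c$. Therefore $\sigma(x)\ge cs\ge c\varepsilon^{4/5}$. ∎

### A.11 Proof of Proposition 3

Set $K:=3\varepsilon^{-2/5}$ and $\psi_p:=m\theta\cdot p$. By Lemma 4, there are $1\le k\le K$ and $|\zeta|\le K^2$ such that $k\psi_p\equiv\varepsilon\zeta\cdot p$ for all $p\in P$. Write $\zeta=|\zeta|e_0$, with $e_0$ a unit vector.

For $0\le\delta\le1$, let $A_\delta$ fix $e_0$ and multiply $e_0^\perp$ by $\delta$. Let $\sigma_\delta$ be defined by (6) with $z_p=\varepsilon A_\delta p$.

First take $\delta=0$, so that $z_p=\varepsilon(e_0\cdot p)e_0$. For a unit vector $e$ with $e\cdot e_0\ge1/2$, the vector $\zeta':=|\zeta|\,e/(e\cdot e_0)$ satisfies

$$\zeta'\cdot z_p=\varepsilon\zeta\cdot p\equiv k\psi_p,\qquad|\zeta'|\le2K^2,\qquad\zeta'\cdot e^\perp=0.$$

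Thus at least one third of all directions are $2K$-resonant for this family. Proposition 1 gives

$$\operatorname{area}\{\sigma_0\ge c_1\varepsilon^{4/5}/36\}\ge c.$$

By the Lipschitz bound in Lemma 1, $|\sigma_\delta-\sigma_0|\le\delta\varepsilon\max_{p\in P}|p|$ everywhere. For a sufficiently small $\delta>0$, we therefore have $\operatorname{area}\{\sigma_\delta\ge c_1\varepsilon^{4/5}/72\}\ge c$. Lemma 2, applied with the invertible matrix $A=A_\delta$, gives the result. ∎
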